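# A Short Proof of the Switching Theorems for Lexicographic MPEG Rate Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the allocation of a fixed bit budget among the pictures of an MPEG sequence, under the constraints of the decoder buffer. For independently coded pictures with continuous, strictly decreasing bit-production models, and a buffer large enough for the input of any one display interval, Hoang, Linzer, and Vitter proved that the lexicographically optimal allocation is unique and is characterized by local switching conditions. We give a short, self-contained proof of their theorems for both constant and variable bit rate, under the same assumptions. The proof needs no induction over quantization levels, no convex objective, and no submodular theory. A competing allocation is refuted by counting bits on a single segment of pictures.

**Keywords**

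bit allocation, rate control, MPEG, lexicographic minimax, switching conditions, bottleneck

## 1 Introduction

A video encoder with a limited budget must decide how coarsely to quantize each picture. The lexicographic criterion of Hoang, Linzer, and Vitter [1] prefers the allocation whose largest quantization scale $Q$ is smallest, with ties settled by the second largest, and so on. Their main results, Theorems 4.1 and 5.1 of [1], turn this global criterion into local tests. At a constant bit rate (CBR), $Q$ may rise only when the buffer is full and fall only when it is empty. At a variable bit rate (VBR), one also requires that channel capacity go unused only at pictures of minimum $Q$.

The harder half of each theorem is that these tests are sufficient. In [1], a candidate allocation is matched against an optimal one, one constant-$Q$ segment at a time. The argument is an induction on the value of $Q$, with three cases at each end of a segment.

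In this paper, we replace the induction with a single choice. Given a competing allocation, we take the picture of largest $Q$ *among those that the competitor changes*. We extend it in both directions for as long as $Q$ stays at least that large. The switching conditions say that this segment already receives as many bits as it can. The competitor must therefore take bits from some picture of the segment, and that makes it lexicographically worse. Optimality and uniqueness follow together.

In Section 2, we review related arguments. In Section 3, we state the model and its assumptions and prove three short lemmas. In Sections 4 and 5, we prove the CBR and VBR theorems. In Section 6, we use the same lemmas to describe how the VBR optimum depends on the budget. The algorithms and experiments of [1] are outside our scope.

## 2 Previous Work

In [1], the framework and both theorems are introduced; see also [2]. The bit shifts that we use for necessity are taken from that work, and we only shorten their verification. Our Lemma 3.1 is a standard extension of its Lemma 4.1 from two pictures to any number. Our count on one segment resembles the base case of its induction.

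In [3], Fujishige characterizes the lexicographically optimal base of a polymatroid. The characterization says that all level sets are tight, in the form given by Frank and Murota [4, Theorems 2.4 and 3.3]. A version with nonlinear scales is presented by Bach [5, Proposition 31], whose proof uses separable convex minimization and an induction over level sets. This theory is the closest general result. To obtain the switching theorems from it, one must also represent the legal allocations as a base polyhedron and translate tight sets into buffer states. Our saturated ridges play the part of tight level sets, but we need neither the representation nor the general theorem.

In the networking literature, max-min fair rates are certified by exhibiting a saturated bottleneck link for each session [6]. The relation of max-min fairness to the lexicographic order is discussed in [7]. Our Lemma 3.3 adapts this bottleneck idea, with segments of pictures in place of links.

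In [8], the rule that a rate changes only at a full or empty buffer arises in the smoothing of stored video. It also arises in the scheduling of battery-limited transmitters [9].

The contribution here is thus a shorter route to known theorems. None of the results cited above is used in the proofs.

## 3 Lexicographic Framework

### 3.1 Bit-Production Modeling

There are $N$ pictures. Picture $n$ has a model $f_n:[0,\infty]\to[l_n,h_n]$, where $0\le l_n<h_n$, that gives its number of bits as a function of its own quantization scale. Each $f_n$ is a continuous, strictly decreasing bijection.

An *allocation* is a tuple $s=\langle s_1,\dots,s_N\rangle$ with $s_n\in[l_n,h_n]$. It assigns picture $n$ the scale $Q^s_n=f_n^{-1}(s_n)$, so fewer bits mean a strictly larger scale. We write $Q^s_{\min}=\min_n Q^s_n$, and we omit the superscript when $s$ is understood.

### 3.2 Buffer Constraints

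The decoder buffer has size $B_{\rm VBV}$ and initially holds $B_1$ bits. The channel offers $a_n$ bits during the display of picture $n$. As in [1], we assume that $a_n\le B_{\rm VBV}$ for all $n$.

For an allocation $s$, let $b_n$ and $r_n$ be the buffer fullness just before and just after picture $n$ is removed. Then

$$b_1=B_1,\qquad r_n=b_n-s_n,\qquad b_{n+1}=r_n+a_n-w_n,$$

where $w_n$ counts the offered bits that do not enter the buffer:

$$w_n=0\quad\text{(CBR)},\qquad\qquad w_n=\max\{0,\;r_n+a_n-B_{\rm VBV}\}\quad\text{(VBR)}.$$

In the notation of [1], $a_n$, $b_n$, and $r_n$ are $B_{\rm a}(n)$, $B_{\rm f}(s,n)$, and $B^*_{\rm f}(s,n)$, and $w_n>0$ is a virtual overflow. The VBR model there has $B_1=B_{\rm VBV}$, which we do not need to assume.

**Definition 3.1** An allocation $s$ is *legal* if $\sum_n s_n=B_{\rm tgt}$ and the buffer constraints $r_n\ge0$ and $b_{n+1}\le B_{\rm VBV}$ hold for $1\le n\le N$.

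As in [1], we assume that a legal allocation exists. Summing the recurrence over a segment $[u,v]$ of consecutive pictures gives

$$\sum_{n=u}^{v}s_n\;=\;b_u+\sum_{n=u}^{v-1}(a_n-w_n)-r_v. \tag{1}$$

### 3.3 Lexicographic Optimality

We write $t\prec s$ if the list $Q^t$, sorted in nonincreasing order, is lexicographically smaller than the similarly sorted list $Q^s$. A legal allocation $s$ is *optimal* if no legal $t$ satisfies $t\prec s$.

An optimal allocation exists. The legal allocations form a nonempty compact set, on which each entry of the sorted list is continuous, so the entries can be minimized in turn. The proofs in Sections 4 and 5 do not rely on this fact.

Our first lemma says that only the changed pictures matter in a comparison.

**Lemma 3.1** *Let $s\ne t$ be allocations, and let $D=\{n:s_n\ne t_n\}$. If $\max_{n\in D}Q^t_n<\max_{n\in D}Q^s_n$, then $t\prec s$.*

*Proof:* Let $\lambda=\max_{n\in D}Q^s_n$. Each value above $\lambda$ occurs equally often in $Q^s$ and $Q^t$, since it occurs only outside $D$. The value $\lambda$ occurs more often in $Q^s$. □

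The next lemma is our test for necessity.

**Lemma 3.2 (Shift)** *Let $s$ be optimal, with $Q_i<Q_k$. For every sufficiently small $\varepsilon>0$, moving $\varepsilon$ bits from picture $i$ to picture $k$ violates a buffer constraint.*

*Proof:* Since $Q_i<\infty$ and $Q_k>0$, we have $s_i>l_i$ and $s_k<h_k$. A small shift therefore yields an allocation $t$ with the same total. We have $Q^t_k<Q^s_k$ by monotonicity and $Q^t_i<Q^s_k$ by continuity. Lemma 3.1 gives $t\prec s$, so $t$ is not legal. □

The last lemma is our test for sufficiency and uniqueness.

**Definition 3.2** Let $s$ be a legal allocation. A segment $[u,v]$ is a *ridge* of $s$ if each of its neighbors $u-1$ and $v+1$, when it exists, has a smaller $Q$ than every picture in the segment. A segment is *saturated* if no legal allocation gives it more bits in total than $s$ does.

**Lemma 3.3 (Ridge)** *If every ridge of a legal allocation $s$ is saturated, then $s\prec t$ for every legal $t\ne s$. Hence $s$ is the only optimal allocation.*

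*Proof:* Among the pictures where $s$ and $t$ differ, choose $k$ with $Q^s_k$ largest. Let $R$ be the maximal segment containing $k$ on which $Q^s_n\ge Q^s_k$. Then $R$ is a ridge, so $t$ gives it no more bits than $s$ does. Since $t_k\ne s_k$, some $i\in R$ has $t_i<s_i$. Thus $Q^t_i>Q^s_i\ge Q^s_k$, and Lemma 3.1, with $s$ and $t$ interchanged, gives $s\prec t$. □

## 4 CBR Analysis

In this section, we characterize the CBR optimum. Informally, a segment receives the most bits when it starts with a full buffer and ends with an empty one. Since $Q$ rises on entering a ridge and falls on leaving it, the following *switching conditions*, imposed for $1\le j<N$, put every ridge in that position.

- **(C1)** If $Q_j>Q_{j+1}$, then $r_j=0$.
- **(C2)** If $Q_j<Q_{j+1}$, then $b_{j+1}=B_{\rm VBV}$.

We first check that they are necessary.

**Lemma 4.1** *An optimal CBR allocation satisfies (C1) and (C2).*

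*Proof:* Moving $\varepsilon$ bits from picture $j+1$ to picture $j$ lowers $r_j$ and $b_{j+1}$ by $\varepsilon$ and changes no other buffer level. If $r_j>0$, a small such shift respects the buffer constraints, so $Q_j\le Q_{j+1}$ by Lemma 3.2. The opposite shift raises the same two levels by $\varepsilon$. If $b_{j+1}<B_{\rm VBV}$, a small such shift respects the constraints, so $Q_j\ge Q_{j+1}$. □

We can now prove Theorem 4.1 of [1].

**Theorem 4.1** *For a CBR problem as specified in Section 3, a legal allocation is optimal if and only if it satisfies (C1) and (C2). The optimal allocation is unique.*

*Proof:* By Lemmas 4.1 and 3.3, it suffices to show that (C1) and (C2) make every ridge $[u,v]$ saturated. In (1), every $w_n$ is zero, so only $b_u$ and $r_v$ depend on the allocation.

The level $b_u$ is as large as a legal allocation can make it: it is $B_1$ if $u=1$, and otherwise it is $B_{\rm VBV}$ by (C2). The level $r_v$ is as small as a legal allocation can make it: it is $0$ by (C1) if $v<N$, and $r_N$ is the same for all legal allocations, by (1) applied to $[1,N]$. So the ridge is saturated. □

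## 5 VBR Analysis

In this section, we characterize the VBR optimum. Bits can now go unused in two ways: they can be turned away by a full buffer, or they can be left over after the last picture. Two further conditions confine both kinds of waste to pictures of minimum $Q$. In the order of [1], the conditions are as follows.

- **(V1)** If $w_j>0$, where $1\le j\le N$, then $Q_j=Q_{\min}$.
- **(V2)** If $r_N>0$, then $Q_N=Q_{\min}$.
- **(V3)** If $Q_j>Q_{j+1}$, where $1\le j<N$, then $r_j=0$.
- **(V4)** If $Q_j<Q_{j+1}$, where $1\le j<N$, then $b_{j+1}=B_{\rm VBV}$ and $w_{j+1}=0$.

The constraint $b_{n+1}\le B_{\rm VBV}$ now holds automatically, so we need only watch the levels $r_n$. They obey

$$r_{n+1}=\min\{B_{\rm VBV},\,r_n+a_n\}-s_{n+1}. \tag{2}$$

The right side is nondecreasing in $r_n$. In particular, taking bits away from a picture lowers no $r_n$.

**Lemma 5.1** *An optimal VBR allocation satisfies (V1)–(V4).*

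*Proof:* For each violation, we exhibit a shift that keeps all $r_n\ge0$ for small $\varepsilon$, contrary to Lemma 3.2.

*(V1) and (V2).* Suppose that $Q_j>Q_{\min}$, and that either $w_j>0$, or $j=N$ and $r_N>0$. In both cases $r_j>0$, because $a_j\le B_{\rm VBV}$. Adding $\varepsilon$ bits to picture $j$ keeps $r_j\ge0$. It changes no other $r_n$, since either the buffer still refills completely or no picture follows. Now take the $\varepsilon$ bits from a picture of minimum $Q$.

*(V3).* Suppose that $Q_j>Q_{j+1}$ and $r_j>0$. Move $\varepsilon\le r_j$ bits from picture $j+1$ to picture $j$. The minimum in (2), with $n=j$, drops by at most $\varepsilon$, while $s_{j+1}$ drops by exactly $\varepsilon$. So neither $r_{j+1}$ nor any later $r_n$ drops.

*(V4).* Suppose that $Q_j<Q_{j+1}$. Then $w_{j+1}=0$ by (V1). If $b_{j+1}<B_{\rm VBV}$, move $\varepsilon\le B_{\rm VBV}-b_{j+1}$ bits from picture $j$ to picture $j+1$. This raises $r_j$, $b_{j+1}$, and $s_{j+1}$ by $\varepsilon$ and changes no other $r_n$. □

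We can now prove Theorem 5.1 of [1].

**Theorem 5.1** *For a VBR problem as specified in Section 3, a legal allocation is optimal if and only if it satisfies (V1)–(V4). The optimal allocation is unique.*

*Proof:* By Lemmas 5.1 and 3.3, it suffices to show that (V1)–(V4) make every ridge saturated. The ridge $[1,N]$ is saturated because the budget is fixed. Any other ridge $[u,v]$ has a neighbor, so all its pictures have $Q_n>Q_{\min}$.

Consider the terms of (1). Either $u=1$, or $b_u=B_{\rm VBV}$ by (V4). Each $w_n$ is zero by (V1). Finally, $r_v=0$, by (V3) if $v<N$ and by (V2) if $v=N$. By (1), no allocation that obeys the buffer constraints gives $[u,v]$ more bits, whatever its total. □

## 6 Extension to a Changing Budget

Theorem 5.2 of [1] compares the VBR optima for two budgets. Lemma 3.3 yields it in an explicit form: reducing the budget raises the smallest scales to a common floor and leaves the others alone.

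**Theorem 6.1** *Consider two VBR problems as specified in Section 3 that differ only in their budgets $T<T'$, with optimal allocations $s$ and $t$, respectively. There is a $\mu>Q^t_{\min}$ such that $Q^s_n=\max\{Q^t_n,\mu\}$ for all $n$. Consequently $t\prec s$, $\;Q^s_{\min}>Q^t_{\min}$, and $s_n=t_n$ whenever $Q^s_n>Q^s_{\min}$.*

*Proof:* The continuous function $x\mapsto\sum_n\min\{t_n,f_n(x)\}$ equals $T'$ at $x=Q^t_{\min}$ and equals $\sum_n l_n\le T$ at $x=\infty$. It therefore equals $T$ at some $\mu>Q^t_{\min}$. Put $y_n=\min\{t_n,f_n(\mu)\}$, so that $Q^y_n=\max\{Q^t_n,\mu\}$. Since $y$ arises from $t$ by taking bits away, it is legal for the budget $T$.

The ridge $[1,N]$ of $y$ is saturated. On any other ridge of $y$ we have $Q^y_n>\mu$, so $y$ agrees with $t$ there. That segment is also a ridge of $t$, because $Q^t_n\le Q^y_n$ at its neighbors. By the proof of Theorem 5.1, it receives as many bits as the buffer constraints allow under any budget. Lemma 3.3 now gives $y=s$.

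Finally, $Q^s_{\min}=\mu$, and every picture where $s$ and $t$ differ has $Q^t_n<\mu=Q^s_n$. The three consequences follow, the first by Lemma 3.1. □
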